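# Training the Gate Finds a Near-Optimal Domain Decomposition: Instance Optimality for Augmented Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented physics-informed neural networks (APINNs) replace a prescribed domain decomposition by a trainable gate, in the hope that training will find a good decomposition. We prove that it does, for elliptic problems in any dimension and a multilevel spline gate. Gate and experts are trained together by projected gradient descent on a PINN loss with weight decay. No error estimator, refinement rule or penalty on the gate is used.

At every step, up to a constant factor and a preset tolerance, the current decomposition has the best balance of size and error among all admissible decompositions. In particular, if some decomposition with $n$ subdomains has error $\delta$, training reaches error $O(\delta)$ with $O(n)$ subdomains. This holds for every solution, and the number of steps does not depend on the number of candidate subdomains.

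With noisy collocation data, early stopping attains the best tradeoff between approximation and overfitting up to a logarithm. Fixed gates can need exponentially more parameters. We also prove a weaker guarantee for arbitrary windows and arbitrary fixed deep features.

## 1 Introduction

Physics-informed neural networks (PINNs) [1] solve a partial differential equation (PDE) by minimizing its residual. The extended PINN (XPINN) [2] splits the domain and uses one network on each piece. Hu et al. [3] identified the resulting tradeoff: smaller pieces have simpler targets but less data. The APINN of Hu, Jagtap, Karniadakis and Kawaguchi [4] leaves the choice of pieces to the optimizer, by averaging its sub-nets with a trainable gate.

Whether the optimizer can make this choice well was left open. The bounds in [4] treat a trainable gate as an extra source of complexity, and they do not describe the decomposition it learns. The experiments there show that the outcome depends strongly on the initial gate. They raise the problem of designing an optimal decomposition for a given equation.

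In this paper, we show that gradient descent solves this design problem for a suitably parameterized gate. Let $N_t$ be the number of subdomains in use after $t$ steps, and let $\tau_t$ be the rescaled training time. Above a preset error tolerance, our main result (Theorem 5.2) reads

$$
N_t+\tau_t\,(\text{error at step }t)^2\;\le\; C\min_{\text{decompositions }S}\Big[\,|S|+\tau_t\,(\text{best error on }S)^2\Big].
$$

A single run of a nonconvex optimization therefore follows the whole optimal size–error curve. No smoothness beyond $H^2$, incoherence, or informative initialization is assumed. Theorem 5.3 extends the result to noisy collocation data, and Theorem 5.1 shows that fixed gates cannot match it.

The scope is as follows. The gate is built from B-splines, and we train its logits together with the linear weights of the experts. Hidden layers are held fixed, so the multilayer perceptron gates of [4] are not covered. The boundary loss uses the trace norm. Each step updates every candidate subdomain, so the optimality concerns the decomposition found and not the cost of training.

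## 2 Related Work

Finite basis PINNs [5] use fixed overlapping windows. Partition of unity networks [6] learn windows for polynomial experts, and [7] learns windows from a PDE residual. The method of [8] builds a tree of experts, guided by nonlinear approximation theory. Compactly supported routers are studied through the neural tangent kernel in [9], and [10] gives risk bounds for mixtures of experts. We know of no earlier proof that gradient training of a gate produces a near-optimal decomposition.

Adaptive numerical methods reach optimality through explicit algorithms. Optimal rates were proved for wavelets [11] and finite elements [12] with a coarsening step, and later without it [13]. Instance optimality is stronger, since it compares with the best mesh of each size for the given solution. Diening, Kreuzer and Stevenson [14] proved it without coarsening for the two-dimensional Poisson problem, using a special marking rule. We obtain it in every dimension from gradient descent. Our gate is a soft version of truncated hierarchical B-splines [15]. Lemma 5.1 adapts the quasi-interpolation idea of [16], and Step 4 of our main proof corresponds to the discrete reliability estimate of [13].

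Multiplicative parameterizations are known to favor sparsity. They recover sparse vectors under a restricted isometry condition [17] and select interpolants of small $\ell_1$ norm [18]. Our features are linearly dependent, and we control the number of active units along the entire trajectory. The closest mechanism we know is the adaptive ridge penalty that Axiotis and Sviridenko [19] combine with hard thresholding. Our accounting follows the rent-or-buy argument of online algorithms [20]. Oracle inequalities for dyadic partitions and the suboptimality of linear estimators go back to [21, 22].

## 3 Problem Definition and Background

### 3.1 Problem Definition

On $\Omega=(0,1)^d$ we consider

$$
\mathcal Lu^*=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega,
$$

where $\mathcal L$ is a linear second-order operator. We write $\|\cdot\|$ for the $H^2(\Omega)$ norm and $|\cdot|$ for Euclidean norms and cardinalities. The trace seminorm $\|v\|_\partial$ is the least $H^2$ norm of a function with the same boundary values as $v$. The loss is

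$$
R(u)=\tfrac12\|\mathcal Lu-f\|_{L^2}^2+\tfrac12\|u-g\|_\partial^2 .
$$

**Assumption 3.1.** The coefficients of $\mathcal L$ are bounded by $\kappa$, the solution is normalized so that $\|u^*\|\le1$, and

$$
\kappa^{-1}\|v\|^2\le\|\mathcal Lv\|_{L^2}^2+\|v\|_\partial^2\le\kappa\|v\|^2\qquad\text{for all }v\in H^2(\Omega).
$$

The inequality holds for uniformly elliptic operators with Lipschitz coefficients and a uniquely solvable Dirichlet problem. This follows from $H^2$ regularity on convex domains [23, §3.2].

In the sampled setting, $x_1,\dots,x_M$ are independent uniform points of $\Omega$. We observe $y_i=f(x_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\nu^2)$, where $0\le\nu\le1$. The training loss is then

$$
\widehat R(u)=\frac1{2M}\sum_{i=1}^M|\mathcal Lu(x_i)-y_i|^2+\tfrac12\|u-g\|_\partial^2 .
$$

### 3.2 PINN, XPINN and APINN

An APINN has the form $u=\sum_jG_jE_j$. The gate satisfies $G_j\ge0$ and $\sum_jG_j=1$, and the experts $E_j$ may share parameters. A PINN has a single expert, and an XPINN uses the indicators of fixed subdomains as its gate. Following [4], APINN-F denotes an APINN whose gate is not trained.

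## 4 APINN with a Nested Gate

### 4.1 Parameterization

**Candidate subdomains.** Fix an order $r\ge3$ and a depth $L\ge1$. Let $\phi$ be the tensor-product cardinal B-spline of degree $r-1$ supported on $[0,r]^d$. At level $l\le L$ we use the functions

$$
\phi_j(x)=\phi(2^lx-j),\qquad j\in\{1-r,\dots,2^l-1\}^d,
$$

where an index $j$ is understood to carry its level. The functions of each level are nonnegative and sum to one on $\Omega$. Consecutive levels satisfy the refinement relation

$$
\phi_j=\sum_{j'}c_{jj'}\phi_{j'},\qquad c_{jj'}\ge0,\qquad \sum_jc_{jj'}=1 .
$$

At each level, cut the index range of each coordinate into intervals of $r$ to $2r-1$ indices. The products of these intervals are called *blocks*, and $\mathcal Q$ is the set of all blocks. A block $Q$ has the subdomain

$$
\Omega_Q=\Big\{x\in\Omega:\sum_{j\in Q}\phi_j(x)>0\Big\}.
$$

Level $0$ has a single block, the root $Q_0$. We call $Q$ a *parent* of $Q'$ if $Q$ is one level coarser and their subdomains intersect. A set of blocks is *nested* if it contains all parents of its members. The nested sets are our admissible decompositions.

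**Gate.** Fix a tolerance $\epsilon\in(0,1)$. Each block has a logit $z_Q$, and $z$ ranges over the polytope

$$
Z=\{z:\ z_{Q_0}=0,\quad 2\log\epsilon\le z_{Q'}\le z_Q\le0\ \text{ whenever }Q\text{ is a parent of }Q'\}.
$$

Put $\pi_j=e^{z_Q}$ for $j\in Q$. The gate is

$$
G_j=\sum_{j'}c_{jj'}(\pi_j-\pi_{j'})\phi_{j'}\quad(l<L),\qquad G_j=\pi_j\phi_j\quad(l=L).
$$

**Experts.** Each expert inherits an average of the coarser experts and adds one weight of its own:

$$
E_{j'}=\sum_jc_{jj'}E_j+\epsilon^{-1}2^{l(d/2-2)}w_{j'}\qquad(j'\text{ at level }l).
$$

At level $0$ the sum is replaced by a fixed shared network $h\in H^2(\Omega)$, such as a pretrained PINN. Since $h$ can be subtracted from $u^*$, we take $h=0$.

### 4.2 Explanation of the Gating Network

The order constraints in $Z$ give $G_j\ge0$. Below level $L$ we have $G_j=\pi_j\phi_j-\sum_{j'}c_{jj'}\pi_{j'}\phi_{j'}$, so $\sum_jG_j$ telescopes to one. The model is therefore an APINN. The same telescoping gives

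$$
u=\sum_jG_jE_j=\frac1\epsilon\sum_{Q\in\mathcal Q}e^{z_Q}\Psi_Qw_Q,\qquad \Psi_Qw_Q=2^{l(d/2-2)}\sum_{j\in Q}w_j\phi_j, \tag{1}
$$

where $l$ is the level of $Q$.

Raising $z_Q$ transfers gate weight on $\Omega_Q$ from coarser experts to those of $Q$. Together, the experts of a block form a local spline model. When all non-root logits are minimal, the root has almost all the weight everywhere. This resembles the multi-level initialization APINN-M of [4].

### 4.3 Training

We minimize $F(w,z)=R(u)+\frac12|w|^2$ by projected gradient descent with a single step size:

$$
w^{t+1}=w^t-\eta\nabla_wF(w^t,z^t),\qquad z^{t+1}=\Pi_Z\big(z^t-\eta\nabla_zF(w^t,z^t)\big). \tag{2}
$$

The Euclidean projection $\Pi_Z$ is an isotonic regression. We start from $w^0=0$ and any $z^0\in Z$. Let $n_0$ be the number of blocks with $z^0_Q>2\log\epsilon$. The uninformed initialization has $n_0=1$.

## 5 Theoretical Analysis

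### 5.1 Preliminaries

A block is *open* if $e^{z_Q}\ge2\epsilon^2$, that is, if its gate value is at least twice the minimum. Let $N_t$ be the number of open blocks at step $t$. The *pruned model* $\tilde u_t$ is obtained by setting $\pi_j=0$ in all other blocks. It is an APINN with $N_t$ subdomains. We write $F_t=F(w^t,z^t)$ and $\tau_t=\epsilon^2\eta t$.

For $b=(b_Q)$ put $\Psi b=\sum_Q\Psi_Qb_Q$. Let $V_S$ be the set of all $\Psi b$ with $b$ supported on $S$. The error of the *optimal decomposition with $n$ subdomains* is

$$
\sigma_n=\min\{\operatorname{dist}(u^*,V_S):\ S\text{ nested},\ |S|\le n\}.
$$

Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $r$ and $\kappa$. In particular they do not depend on $L$ or $u^*$. Splines enter the training analysis only through the following lemma.

**Lemma 5.1.** There is a constant $C_0=C_0(d,r)$ such that:

- **(P1)** $\|\Psi b\|\le C_0|b|$ for all $b$.
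- **(P2)** If $S$ is nested and $v\in V_S$, then $v=\Psi b$ for some $b$ supported on $S$ with $|b|\le C_0\|v\|$.

### 5.2 APINN with Non-Trainable Gate Network

Let $2^L\ge r$ and $m=\lfloor2^L/r\rfloor^d$. Choose level-$L$ B-splines $\varphi_1,\dots,\varphi_m$ with nonoverlapping supports in $\overline\Omega$, normalized so that $\|\varphi_i\|=1$. The family $\mathcal U=\{\pm\varphi_i\}$ models a solution with one sharp feature at an unknown position.

**Theorem 5.1.** Every $u^*\in\mathcal U$ has $\sigma_n=0$ for some $n\le CL$. However:

1. Every affine space of dimension at most $m/2$ is at distance at least $1/\sqrt2$ from some $u^*\in\mathcal U$.
2. For almost every choice of $x_1,\dots,x_M$, every estimator $\hat u$ that is affine in $(y_1,\dots,y_M)$ satisfies
$$
\max_{u^*\in\mathcal U}\mathbb E_\xi\|\hat u-u^*\|^2\ge c\min\{1,\ \nu^2m/M\}.
$$

*Intuition:* A fixed gate must be prepared for the feature everywhere. Part 1 covers every fixed gate whose experts are linear heads on fixed features. Part 2 allows any number of subdomains and features. It covers least squares, ridge regression and gradient descent with a prescribed stopping time, including deep experts linearized at initialization.

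### 5.3 APINN with Trainable Gate Network

**Theorem 5.2.** Suppose that Assumption 3.1 holds, $0<\epsilon\le c$ and $0<\eta\le c\epsilon^2$. Then the iterates (2) satisfy, for all $t\ge0$ and $n\ge1$,

$$
N_t+\tau_tF_t\le C\big[\,n+n_0+\tau_t(\sigma_n^2+\epsilon^2)\,\big],\qquad \|\tilde u_t-u^*\|^2\le CF_t. \tag{3}
$$

**Corollary 5.1.** There is $c_1=c_1(d,r,\kappa)>0$ with the following property. Given $\delta\in(0,1]$, take $\epsilon=c_1\delta$ and $\eta=c\epsilon^2$, and stop at the first $t$ with $F_t\le\delta^2$. If $\sigma_n\le c_1\delta$, then

$$
\|\tilde u_t-u^*\|\le C\delta,\qquad N_t\le C(n+n_0),\qquad t\le C(n+n_0)\delta^{-6}.
$$

The procedure does not use the value of $n$.

*Intuition:* Let $\gamma_Q=-\Psi_Q^*\nabla R(u)$ be the correlation of the residual with the experts of $Q$. When the expert weights are close to equilibrium, $1-\epsilon^4e^{-2z_Q}$ grows at rate $2|\gamma_Q|^2$ in the time $\tau$, apart from the effect of the projection. A subdomain thus opens once its accumulated local error reaches a fixed price. The projection shares the payments of a block with its ancestors.

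It follows that $N_t$ is bounded by the accumulated loss. While the loss is well above $\sigma_n^2$, a fixed fraction of it is paid to the $n$ blocks of an optimal decomposition. These blocks can absorb only $O(n)$ in total before they are fully open.

### 5.4 The Tradeoff in Generalization

Let $D=(2^L+r-1)^d$ be the dimension of the finest spline space.

**Theorem 5.3.** Under the assumptions of Theorem 5.2, run (2) with $\widehat R$ in place of $R$, using $M\ge CD\log D$ points. With probability at least $0.9$,

$$
N_t+\tau_t\|\tilde u_t-u^*\|^2\le C\big[\,n+n_0+\tau_t(\sigma_n^2+\epsilon^2)\,\big]
$$

for all $n\ge1$ and all $t$ with $\tau_t\nu^2\log D\le cM$. If $\nu>0$, the last such iterate satisfies

$$
\|\tilde u_t-u^*\|^2\le C\min_{n\ge1}\Big[\sigma_n^2+\frac{(n+n_0)\,\nu^2\log D}{M}\Big]+C\epsilon^2. \tag{4}
$$

*Intuition:* The two terms in the minimum are the two sides of the tradeoff in [3]. Adding subdomains lowers the approximation error and raises the estimation error. Training balances the two without knowing how many subdomains are needed or where they belong.

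### 5.5 General Windows and Deep Features

Now let $\mathcal Q$ be any finite set whose root $Q_0$ is the only parent of every other element. Take windows $\chi_Q\ge0$ with $\chi_{Q_0}=1$ and $\sum_{Q\ne Q_0}\chi_Q\le1$. Take fixed feature maps $h_Q$, such as the last hidden layers of deep networks. For $Q\neq Q_0$ define

$$
G_Q=e^{z_Q}\chi_Q,\qquad E_Q=E_{Q_0}+\epsilon^{-1}w_Q\cdot h_Q,
$$

with $G_{Q_0}=1-\sum_{Q\ne Q_0}G_Q$ and $E_{Q_0}=\epsilon^{-1}w_{Q_0}\cdot h_{Q_0}$. This APINN has the form (1) with $\Psi_Qw_Q=\chi_Q\,w_Q\cdot h_Q$.

**Theorem 5.4.** Suppose that Assumption 3.1 and (P1) hold. There are $c,C$ depending only on $\kappa$ and $C_0$ such that, for $\epsilon\le c$, $\eta\le c\epsilon^2$ and $\tau_t\le\epsilon^{-2}$,

$$
N_t+\tau_t\|\tilde u_t-u^*\|^2\le C\inf_b\Big[n_0+\tau_t\|u^*-\Psi b\|^2+\sqrt{\tau_t}\sum_Q|b_Q|\Big].
$$

*Intuition:* In [4], a decomposition is useful when its parts have small total complexity. Here the total complexity is $B=\sum_Q|b_Q|$, and training competes with every way of splitting the solution into parts. If $u^*=\Psi b$ and $n_0\le n\le B/\epsilon$, then at time $\tau_t\approx(n/B)^2$ it has $O(n)$ subdomains and squared error $O(B^2/n)$.

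### 5.6 Explaining the Effectiveness of the Trainable Gate

Take $u^*\in\mathcal U$ and $n_0=1$. A fixed gate needs at least $c2^{Ld}$ parameters, while training opens only $O(L)$ subdomains. With $\nu=1$, $M\asymp D\log D$ and $\epsilon^2\le1/M$, the worst-case mean squared error of the fixed-gate methods in Theorem 5.1 is at least $c/\log M$. By (4), the trained gate has squared error $O(\log^2M/M)$ with probability at least $0.9$.

The initial gate enters all bounds only through $n_0$. For the nested gate, a badly placed initial decomposition therefore costs no more than a constant times its own size.

## 6 Summary

We proved three properties of an APINN with a nested spline gate.

- Gradient descent finds decompositions that are optimal up to constants, for every solution and in every dimension.
- Early stopping resolves the tradeoff between approximation and overfitting up to a logarithm.
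- No fixed gate with linear experts has either property.

It remains open whether similar guarantees hold with trained hidden layers or with an $L^2$ boundary penalty.

## Appendix A. Proofs

### A.1 Preliminary

We first analyze the model (1) in a real Hilbert space $H$. The set $\mathcal Q$ may be any finite rooted parent structure, and $\Psi_Q$ may be any linear maps from Euclidean spaces into $H$. The objects $Z$, $N_t$, $n_0$, $\tau_t$ and $\tilde u_t$ are defined as before.

**Proposition A.1.** Let $K\ge1$ and suppose that:

- (P1) and (P2) hold with $C_0\le K$.
- $J:H\to\mathbb R$ is $K^{-1}$-strongly convex with $K$-Lipschitz gradient. Its minimum is $J(\bar u)=0$, and $\|\bar u\|\le K$.
- $\zeta\in H$ satisfies $\|\zeta\|\le K$ and $|\Psi_Q^*\zeta|\le\lambda$ for all $Q$.

Put $F=J(u)+\frac12|w|^2$, and run (2) on $\widehat F=F-\langle\zeta,u\rangle$. There are $c,C$ depending only on $K$ such that the following holds. If $\epsilon\le c$, $\eta\le c\epsilon^2$ and $\lambda^2\tau_t\le c$, then for every nested $S$,

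$$
N_t+\tau_tF_t\le C\big[|S|+n_0+\tau_t(\sigma^2+\epsilon^2)\big],\qquad\|\tilde u_t-\bar u\|^2\le CF_t,
$$

where $\sigma=\operatorname{dist}(\bar u,V_S)$.

*Proof.* Unmarked quantities refer to a step $k$, and a superscript $+$ refers to step $k+1$. A set used as a subscript denotes restriction to that set of blocks. Put

$$
s_Q=e^{z_Q}/\epsilon\in[\epsilon,\epsilon^{-1}],\qquad \Delta=z^+-z,\qquad \gamma^0=-\Psi^*\nabla J(u),\qquad\gamma=\gamma^0+\Psi^*\zeta .
$$

The negative gradients of $\widehat F$ in $w_Q$ and $z_Q$ are

$$
p_Q=s_Q\gamma_Q-w_Q,\qquad q_Q=s_Q\gamma_Q\cdot w_Q .
$$

Since $q_Q=|w_Q|^2+w_Q\cdot p_Q=s_Q^2|\gamma_Q|^2-s_Q\gamma_Q\cdot p_Q$,

$$
\tfrac12|w_Q|^2-\tfrac12|p_Q|^2\le q_Q\le\tfrac32s_Q^2|\gamma_Q|^2+\tfrac12|p_Q|^2. \tag{5}
$$

We also have $J(u)\asymp\|u-\bar u\|^2$ and, by (P1), $|\gamma^0|^2\le CF$. Define the accumulated loss

$$
I=\epsilon^2\eta\sum_{k<t}F_k .
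$$

Steps 1–3 do not use (P2).

**Step 1: descent.** We have $\widehat F\ge F/2-C$ and $\widehat F_0\le C$. Hence at any point with $\widehat F\le\widehat F_0$,

$$
|w|+\|u\|+|\gamma|\le C_1, \tag{6}
$$

and so $\eta|p|\le C\eta/\epsilon\le1$.

Consider the convex set $\{|w|\le C_1+1\}\times Z$. By (P1), the map $(w,z)\mapsto u$ and its first two derivatives are bounded there by $C/\epsilon$. Thus $\nabla\widehat F$ is $C\epsilon^{-2}$-Lipschitz on this set. For small $c$, the descent lemma for projected gradient steps and induction give

$$
\widehat F^+\le\widehat F-\tfrac12\big(\eta|p|^2+|\Delta|^2/\eta\big).
$$

So (6) holds at every step, and

$$
\sum_k\big(\eta|p|^2+|\Delta|^2/\eta\big)\le C. \tag{7}
$$

In particular $|\Delta|\le C\sqrt\eta\le\log2$, which gives $s_Q/2\le s_Q^+\le2s_Q$.

Call a vector $\omega$ *feasible* if $z^++\theta\omega\in Z$ for all small $\theta>0$. Only the constraints that are tight at $z^+$ need to be checked. The variational inequality of the projection gives

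$$
\eta\,q\cdot\omega\le\Delta\cdot\omega\qquad\text{for all feasible }\omega. \tag{8}
$$

**Step 2: counting open blocks.** On $[2\log\epsilon,0]$ let $U(z)=1-\epsilon^4e^{-2z}$. Then

$$
0\le U\le1,\qquad U'(z_Q)=2\epsilon^2s_Q^{-2}\le2,\qquad|U''|\le4.
$$

A block is open exactly when $U(z_Q)\ge3/4$. For $k\le t$ put $\beta_k=24\lambda^2\tau_k$, which is at most $1/4$ for small $c$. Define

$$
\Phi_k=\sum_{Q\ne Q_0}\big(U(z_Q^k)-\beta_k\big)_+,\qquad O=\{Q\ne Q_0:U(z_Q^+)>\beta_{k+1}\}.
$$

The vector $\omega_Q=-\mathbf 1_O(Q)\,U'(z_Q^+)$ is nonpositive, and it vanishes at the root and at minimal logits. It takes equal values on non-root blocks with equal logits. It is therefore feasible. Convexity of the positive part, Taylor's formula and (8) give

$$
\Phi_{k+1}-\Phi_k\le\sum_{Q\in O}\big(U'(z_Q^+)\Delta_Q-24\lambda^2\epsilon^2\eta\big)+2|\Delta|^2\le\eta\sum_{Q\in O}\big(U'(z_Q^+)q_Q-24\lambda^2\epsilon^2\big)+2|\Delta|^2 .
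$$

By (5), $U'(z_Q^+)q_Q\le24\epsilon^2(|\gamma_Q^0|^2+\lambda^2)+|p_Q|^2$. Hence

$$
\Phi_{k+1}-\Phi_k\le C\epsilon^2\eta F_k+\eta|p|^2+2|\Delta|^2 .
$$

Now $\Phi_0\le n_0$ and $N_k\le1+2\Phi_k$. Using (7), we obtain

$$
\bar N:=\max_{k\le t}N_k\le C(n_0+I). \tag{9}
$$

**Step 3: each block has a bounded budget.** At step $k$ define

$$
A=\{Q:z_Q^+=0\},\qquad B=\{Q\notin A:s_Q\ge12\epsilon\}.
$$

Let $P\ge0$ be a nondecreasing function with $4$-Lipschitz derivative, and let $S'$ be nested. The vector $\omega_Q=\mathbf 1_{S'\setminus A}(Q)\,P'(z_Q^+)$ is nonnegative and vanishes at zero logits. If a block and its parent have equal logits, nestedness shows that the parent's component is at least as large. So $\omega$ is feasible. Since $\Delta_Q\ge0$ on $A$, (8) gives

$$
\eta\sum_{S'\setminus A}P'(z_Q^+)q_Q\le\sum_{S'}P'(z_Q^+)\Delta_Q\le\sum_{S'}\big(P(z_Q^+)-P(z_Q)\big)+2|\Delta|^2 .
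$$

Summing over $k$ and using (5) and (7),

$$
\eta\sum_{k<t}\sum_{S'\setminus A}P'(z_Q^+)|w_Q|^2\le2\sum_{S'}P(z_Q^t)+C(1+\max P').
$$

First take $P=U$ and $S'=S$. This gives

$$
\epsilon^2\eta\sum_{k<t}\sum_{S\setminus A}s_Q^{-2}|w_Q|^2\le C(|S|+1). \tag{10}
$$

Next take $P(z)=\frac12(z-\log(2\epsilon^2))_+^2$ and $S'=\mathcal Q$. This function vanishes on blocks that are not open, and $P'(z_Q^+)\ge\log3>1$ on $B$. Therefore

$$
\eta\sum_{k<t}|w_B|^2\le C\bar N\log^2(1/\epsilon). \tag{11}
$$

**Step 4: the loss is detected by $S$.** We claim that $F\le CX$ at every step, where

$$
X=\sigma^2+\epsilon^2+\epsilon^{-2}|p|^2+\epsilon^{-1}|w_B|^2+\sum_{S\setminus A}s_Q^{-2}|w_Q|^2+\lambda^2(|S|+\bar N).
$$

We bound $|w_{A^c}|^2$, $|w_A|^2$ and $J(u)$ in turn.

Outside $A\cup B$ we have $|w_Q|\le12\epsilon|\gamma_Q|+|p_Q|$. By (6), it follows that $|w_{A^c}|^2\le CX$.

Put $u_A=\sum_As_Q\Psi_Qw_Q$. By (6) and (P1), $\|u_A\|\le C(1+|w_{A^c}|/\epsilon)$. The set $A$ is nested, so (P2) gives $u_A=\Psi b$ with $b$ supported on $A$ and $|b|\le K\|u_A\|$. On $A$ we have $s_Q\ge1/(2\epsilon)$, so $|\gamma_A|\le2\epsilon(|w_A|+|p|)$. Thus

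$$
\tfrac12|w_A|^2-\tfrac12|p|^2\le\sum_Aq_Q=\langle\zeta-\nabla J(u),u_A\rangle=\gamma_A\cdot b\le C(\epsilon+|w_{A^c}|)(|w_A|+|p|).
$$

Young's inequality gives $|w_A|^2\le CX$.

Finally let $T=\{Q:s_Q\ge\sqrt\epsilon\}$. This set is nested. For $\epsilon\le1/144$ it satisfies $A\subset T\subset A\cup B$ and $|T|\le\bar N$. Choose $v\in V_S$ with $\|\bar u-v\|=\sigma$, and put $u_T=\sum_Ts_Q\Psi_Qw_Q$. Then

$$
e:=\bar u-u=(v-u_T)+\rho,\qquad\|\rho\|\le\sigma+K|w_{A^c}|\le C\sqrt X .
$$

Apply (P2) on the nested set $S\cup T$ to write $v-u_T=\Psi b'$, with $b'$ supported there and $|b'|\le K(\|e\|+\|\rho\|)$. By strong convexity,

$$
K^{-1}\|e\|^2\le\langle-\nabla J(u),e\rangle\le K|\gamma^0_{S\cup T}|\,(\|e\|+\|\rho\|)+K\|e\|\|\rho\| .
$$

Hence $\|e\|^2\le C(\|\rho\|^2+|\gamma^0_{S\cup T}|^2)$. To bound the last term, use

$$
\gamma_Q^0=(w_Q+p_Q)/s_Q-\Psi_Q^*\zeta .
$$

The factor $s_Q^{-2}$ is at most $\epsilon^{-2}$ everywhere, at most $4\epsilon^2$ on $A$, and at most $\epsilon^{-1}$ on $T\setminus A\subset B$. With (6) this gives $|\gamma^0_{S\cup T}|^2\le CX$. So $J(u)\le CX$, and the claim follows.

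**Step 5: summation.** Let $\Gamma=|S|+n_0+\tau_t(\sigma^2+\epsilon^2)$. Multiply the claim by $\epsilon^2\eta$ and sum over $k<t$. By (7), (10) and (11),

$$
I\le C\Gamma+C\big(\epsilon\log^2(1/\epsilon)+\lambda^2\tau_t\big)\bar N .
$$

Insert (9). For small $c$ the resulting multiple of $I$ is absorbed on the left, and

$$
I+\bar N\le C\Gamma. \tag{12}
$$

**Step 6: the last iterate.** At every step, (P1) gives $\|u-\tilde u\|\le2K\epsilon|w|\le C\epsilon\sqrt F$. This proves $\|\tilde u-\bar u\|^2\le CF$.

For $k\le t$, apply (P2) to $\tilde u-v$ on the union of $S$ and the open blocks. This yields

$$
|\langle\zeta,u-v\rangle|\le K\lambda\sqrt{|S|+\bar N}\,\|\tilde u-v\|+C\epsilon\sqrt F\le\tfrac12F+Y,
$$

where $Y=C\big(\lambda^2(|S|+\bar N)+\sigma^2+\epsilon^2\big)$. The quantity $F-\langle\zeta,u-v\rangle$ differs from $\widehat F$ by a constant, so it is nonincreasing. Hence $F_t\le3F_k+4Y$ for all $k<t$. Summing over $k$ and using (12),

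$$
\tau_tF_t\le3I+4\tau_tY\le C\Gamma .\qquad\square
$$

### A.2 Proof of Lemma 5.1

Let $\Sigma_l$ be the span of the level-$l$ B-splines, for any $l\ge0$. We use the spline characterization of Besov spaces of DeVore and Popov [24, §5], in the case $B^2_{2,2}=H^2$. Since $2<r-\frac12$, it states that

$$
\|v\|^2\asymp\|v\|_{L^2}^2+\sum_{l\ge0}16^l\operatorname{dist}_{L^2}(v,\Sigma_l)^2. \tag{13}
$$

For each $j$ of level $l$, choose any open dyadic cell $K_j\subset\Omega\cap\operatorname{supp}\phi_j$ of level $l+1$. The level-$l$ B-splines that are nonzero on $K_j$ form a basis of the polynomials of coordinate degree less than $r$ there. By scaling, there are linear functionals $\mu_j$ such that, within level $l$,

$$
\mu_j(\phi_i)=\delta_{ij},\qquad|\mu_j(v)|\le C2^{ld/2}\|v\|_{L^2(K_j)} .
$$

The cells have bounded overlap. So $\mathcal I_lv=\sum_j\mu_j(v)\phi_j$ is a projector onto $\Sigma_l$, and its $L^2$ norm is bounded uniformly in $l$ and in the choice of cells. The same bounds show that

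$$
|b|\asymp4^l\|\Psi b\|_{L^2}\qquad\text{for }b\text{ supported on level }l. \tag{14}
$$

**(P1).** Write $\Psi b=\sum_lv_l$ by levels. Then

$$
4^l\operatorname{dist}_{L^2}(\Psi b,\Sigma_l)\le\sum_{i>l}4^{l-i}\cdot4^i\|v_i\|_{L^2}.
$$

Now use Young's convolution inequality, (13) and (14).

**(P2).** Write $v=\sum_lv_l$, where $v_l$ uses only the level-$l$ blocks of $S$, and put $v_{>l}=\sum_{i>l}v_i$. We choose the cells according to $S$.

Suppose that $j$ has level $l<L$ and that $c_{jj'}>0$ for some $j'$ in a block $Q'\notin S$. In each coordinate, let $a$ be the first index of $Q'$, and take the level-$(l+1)$ cell with index $\max\{j',a+r-1\}$. The product of these cells is our $K_j$. Since $Q'$ has at least $r$ indices in each coordinate, $K_j$ lies in $\Omega\cap\operatorname{supp}\phi_{j'}\subset\operatorname{supp}\phi_j$. For the same reason, every level-$(l+1)$ B-spline that is nonzero on $K_j$ belongs to $Q'$.

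No block of $S$ finer than $Q'$ has a subdomain that meets $K_j$. Otherwise, blocks containing a common point at the intermediate levels would form a chain of parents ending at $Q'$, which would force $Q'\in S$. Therefore $v_{>l}=0$ on $K_j$, and $\mu_j(v_{>l})=0$.

Choose the remaining cells arbitrarily. Then $\mathcal I_lv_{>l}$ involves only those $\phi_j$ whose entire refinement lies in blocks of $S$. By nestedness, each such $j$ also lies in a block of $S$. With $\mathcal I_{-1}=0$, the function

$$
d_l:=\mathcal I_lv-\mathcal I_{l-1}v=v_l+\mathcal I_lv_{>l}-\mathcal I_{l-1}v_{>l-1}
$$

is therefore a combination of level-$l$ B-splines from blocks of $S$. We have $v=\sum_{l\le L}d_l$. Moreover $\|d_0\|_{L^2}\le C\|v\|_{L^2}$, and $\|d_l\|_{L^2}\le C\operatorname{dist}_{L^2}(v,\Sigma_{l-1})$ for $l\ge1$. By (13) and (14), the coefficients of this representation satisfy $|b|\le C\|v\|$. $\square$

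### A.3 Proof of Theorem 5.1

Subdomains of level $l$ have diameter $O(2^{-l})$. The level-$l$ ancestors of a block therefore lie within distance $O(2^{-l})$ of it, and there are $O(1)$ of them. This proves the first assertion.

The $\varphi_i$ are orthonormal. If $W$ is a linear space of dimension at most $m/2$, their squared projections on $W$ sum to at most $m/2$. So $\operatorname{dist}(\varphi_i,W)^2\ge1/2$ for some $i$. For any translate of $W$, one of $\pm\varphi_i$ is at least as far away. This proves part 1.

For part 2, note that all members of $\mathcal U$ have zero boundary data. Write

$$
\langle\hat u,\varphi_i\rangle=a_i\cdot y+a_i^0,\qquad f_i=(\mathcal L\varphi_i(x_k))_{k\le M}.
$$

If $a_i\cdot f_i\le1/2$ for some $i$, the squared bias is at least $1/4$ for one of $\pm\varphi_i$. Otherwise $|a_i|\ge1/(2|f_i|)$ for all $i$, and the variance of $\hat u$ is at least

$$
\nu^2\sum_i|a_i|^2\ge\frac{\nu^2m^2}{4\sum_i|f_i|^2}.
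$$

The supports do not overlap, and $|\mathcal L\varphi_i|^2\le C2^{Ld}\le Cm$. Hence $\sum_i|f_i|^2\le CmM$, which gives the bound. $\square$

### A.4 Proof of Theorem 5.2 and Corollary 5.1

For the theorem, use Lemma 5.1 and apply Proposition A.1 with $H=H^2(\Omega)$, $J=R$, $\bar u=u^*$, $\zeta=0$ and $\lambda=0$. Take $S$ to attain $\sigma_n$.

For the corollary, choose $c_1\le c$ with $4Cc_1^2\le1$. Then (3) becomes

$$
N_t+\tau_tF_t\le C(n+n_0)+\tfrac12\tau_t\delta^2 .
$$

While $F_t>\delta^2$, this forces $\tau_t\delta^2\le2C(n+n_0)$. So the procedure stops, and at the stopping step $\tau_t\delta^2\le2C(n+n_0)+1$. This bounds both $N_t$ and $t=\tau_t/(\epsilon^2\eta)$. The error bound is the second inequality in (3). $\square$

### A.5 Proof of Theorem 5.3

Let $V=V_{\mathcal Q}=\Sigma_L$, and define the quadratic forms

$$
\hat a(v)=\frac1M\sum_i|\mathcal Lv(x_i)|^2+\|v\|_\partial^2,\qquad a(v)=\mathbb E\,\hat a(v).
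$$

Each $v\in V$ is a polynomial of bounded degree on cells of volume $2^{-Ld}$. Hence $|\mathcal Lv(x)|^2\le CD\,a(v)$ almost everywhere.

We use the matrix Chernoff inequality [25]. Suppose that independent positive semidefinite $D\times D$ matrices have norm at most $\theta$ and that their sum has mean equal to the identity. Then the spectrum of the sum lies in $[\frac12,\frac32]$, except with probability at most $2De^{-1/(10\theta)}$. In an $a$-orthonormal basis of $V$ we have $\theta\le CD/M$. So $\frac12a\le\hat a\le\frac32a$ on $V$ with probability at least $0.99$.

Let $\bar u$ minimize $\hat a(u-u^*)$ over $V$, and let $v_L$ be the $H^2$ projection of $u^*$ on $V$. Orthogonality gives $\hat a(\bar u-v_L)\le\hat a(u^*-v_L)$, and the right side has mean at most $\kappa\|u^*-v_L\|^2$. By Markov's inequality, outside a further event of probability $0.01$,

$$
\|\bar u-u^*\|\le C\operatorname{dist}(u^*,V)\le C\sigma_n\qquad\text{for all }n. \tag{15}
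$$

In particular $\|\bar u\|\le C$.

Define $\zeta\in V$ by $\langle\zeta,v\rangle=M^{-1}\sum_i\xi_i\mathcal Lv(x_i)$. On $V$,

$$
\widehat R(u)=\tfrac12\hat a(u-\bar u)-\langle\zeta,u\rangle+\text{const}.
$$

Given the points, $\langle\zeta,v\rangle$ is a centered Gaussian with variance at most $C\nu^2\|v\|^2/M$. Thus $\mathbb E_\xi\|\zeta\|^2\le C\nu^2D/M\le C$. There are at most $D^2$ B-splines in total and at most $(2r)^d$ in a block. By Markov's inequality and a union bound, outside an event of probability $0.02$,

$$
\|\zeta\|\le C,\qquad\max_Q|\Psi_Q^*\zeta|^2\le\lambda^2:=C\nu^2\log D/M .
$$

Apply Proposition A.1 with $H=V$ and $J(u)=\frac12\hat a(u-\bar u)$, and use (15) to replace $\bar u$ by $u^*$. This proves the first bound. The last admissible $t$ has $\tau_t\asymp M/(\nu^2\log D)$, and dividing by $\tau_t$ gives (4). $\square$

### A.6 Proof of Theorem 5.4

Steps 1–3 of Proposition A.1 apply with $J=R$ and $\zeta=0$. Each set $\{Q_0,Q\}$ is nested. Moreover

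$$
|\gamma_Q|^2\le2s_Q^{-2}|w_Q|^2+2\epsilon^{-2}|p|^2,
$$

and $s_Q^{-2}|w_Q|^2\le C\epsilon^2$ when $Q\in A$. So (7) and (10) give

$$
\epsilon^2\eta\sum_{k<t}|\gamma_Q|^2\le C(1+\epsilon^2\tau_t)\le C.
$$

By the Cauchy–Schwarz inequality, $\epsilon^2\eta\sum_{k<t}|\gamma_Q|\le C\sqrt{\tau_t}$ for every $Q$.

For any $b$, strong convexity gives

$$
\kappa^{-1}\|u^*-u\|^2\le\langle-\nabla R(u),u^*-\Psi b\rangle+\gamma\cdot b-\sum_Qq_Q .
$$

By (5) and Young's inequality,

$$
F\le C\Big(\|u^*-\Psi b\|^2+|p|^2+\sum_Q|\gamma_Q||b_Q|\Big).
$$

Summing over $k<t$, we obtain

$$
I\le C\Big(1+\tau_t\|u^*-\Psi b\|^2+\sqrt{\tau_t}\sum_Q|b_Q|\Big).
$$

Since $F$ is nonincreasing, $\tau_tF_t\le I$. The theorem now follows from (9) and the bound $\|\tilde u_t-u^*\|^2\le CF_t$ of Step 6, which uses only (P1). $\square$
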